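\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Purity distribution for random Bures states:\\
exact recurrences and a Painlev\'e I transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the purity of an $N\times N$ density matrix drawn from the Bures
measure. Borot and Nadal found that its large deviation function has a
transition of order $5/2$ at purity $315/(256N)$. We prove that this transition
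is governed by the first Painlev\'e equation. In a window of relative width
$N^{-4/5}$, the probability density of the purity is asymptotic to an explicit
elementary factor times $|\tau|^2$, where $\tau$ is the tau function of
Boutroux's tritronqu\'ee solution. The starting point holds for every $N$: an
integral transform of the purity distribution is computed exactly by two coupled
recurrences. In the limit they become the real and imaginary parts of
Painlev\'e I, and convergence is deduced from the positivity of their solution.
Below the transition, we obtain the density with its prefactor, and we show that
the large $N$ expansion of the transform counts four-valent maps of every genus.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Why look inside the transition?}

The Bures measure is the normalized volume of the statistical distance between
quantum states, and it is a standard model for a mixed state about which nothing
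is known \cite{Hall}. Under this measure the eigenvalues $\lambda_i\geq0$ of an
$N\times N$ density matrix have the law \cite{Hall,SZ}
\begin{equation}\label{bures}
C_N\,\delta\Big(\sum_i\lambda_i-1\Big)\prod_i\lambda_i^{-1/2}
\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j},
\qquad
C_N=\frac{2^{N^2-N}\,\Gamma(N^2/2)}{\pi^{N/2}\prod_{j=1}^N j!}.
\end{equation}
The purity is $\Sigma_2=\sum_i\lambda_i^2$. We write $f_N(s)$ for the
probability density of $N\Sigma_2\in[1,N]$. For large $N$ it has a continuous
version (Appendix~\ref{applocal}), which is the one we use.

Borot and Nadal \cite{BN} computed the leading order of $\ln f_N$ by a Coulomb
gas method. They found a transition at
\[
s_1=\frac{315}{256},
\]
where the spectrum reaches the origin. The range $1<s<s_1$ is their regime
{\bf I}, and regime {\bf II} begins at $s_1$. The rate function has a
singularity $(s_1-s)^{5/2}$ on the left and none on the right.

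This is unusual. For Hilbert--Schmidt states the corresponding transition is of
third order \cite{NMV}. In unitary ensembles, the meeting of a soft edge and a
hard edge is described by Painlev\'e II \cite{CK}, the equation behind the
Tracy--Widom law. The Bures transition must belong to another class, and the
purpose of this paper is to identify it. We prove that, locally uniformly in
$x\in\mathbb R$,
\[
f_N\big(s_1+\mathrm{const}\cdot N^{-4/5}x\big)\ \sim\
(\text{elementary factor})\times|\tau(x)|^2,
\]
where $\tau$ is the tau function of the tritronqu\'ee solution of Painlev\'e I.
All constants are given in Theorem~\ref{thmain}. Throughout, $\sim$ means that
the ratio tends to $1$.

\subsection{Purity of random Bures states: earlier work}

At finite $N$, moments of the purity were computed by Osipov, Sommers and
\.Zyczkowski \cite{OSZ} and by Li and Wei \cite{LW}. The first of these papers
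generates the moments by a matrix integral with a complex quartic potential.
Forrester and Kieburg \cite{FK} related the Bures ensemble to the Cauchy
biorthogonal polynomials of Bertola, Gekhtman and Szmigielski \cite{BGS}.
Chang, He, Hu and Li \cite{CHHL} related it to partial-skew-orthogonal
polynomials and the B-Toda lattice. We use both families of polynomials, for a
Gaussian weight on the half-line.

Low moments give no access to $s_1$, where the density is of size
$e^{-cN^2}$. The closest result there is the logarithmic estimate of \cite{BN}.
We know of no earlier determination of the prefactor or of the transition
profile.

\subsection{Relation with the quartic matrix model}

It was observed in \cite{BN} that the Bures ensemble is the case $n=1$ of
Kostov's $O(n)$ model \cite{Kostov}. With a Gaussian potential, this model has
the same formal expansion as the quartic one-matrix model with a coupling of the
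wrong sign. The double scaling limit of the latter is pure two-dimensional
gravity, described by Painlev\'e I \cite{DGZ}.

The formal correspondence does not determine a solution of the equation. The
quartic integral diverges on real eigenvalues, and every real solution of
Painlev\'e I has real poles. On complex contours, Painlev\'e I limits were
established by Fokas, Its and Kitaev \cite{FIK}. Duits and Kuijlaars \cite{DK}
extended this to contours that give a sum of two solutions. David \cite{David}
singled out the tritronqu\'ee solution, which is not real. Dalley, Johnson,
Morris and Spence \cite{DJM,JMS} proposed real theories by placing a wall at the
spectral edge, at the price of changing the differential equation.

A Bures state has such a wall built in, because it is a positive matrix. Our
theorem shows that the resulting free energy is exactly the real part of David's
complex one. The imaginary part of the tritronqu\'ee solution also has a meaning:
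it is read from the expected determinant.

\subsection{Outline}

Section~\ref{secresults} states the results. Section~\ref{secexact} derives the
exact recurrences. Section~\ref{secpos} turns the positivity of their solution
into a priori estimates. These give the partition function in regime {\bf I}
(Section~\ref{secI}) and at the transition (Section~\ref{sectrans}).
Section~\ref{secpurity} returns to the density of the purity. The appendices
contain a local limit theorem and the identification of our Painlev\'e function
with Boutroux's solution.

\section{Statistical properties of the purity}\label{secresults}

\subsection{Partition function}

For $t\in\mathbb R$ let $Z_0=1$ and
\begin{equation}\label{Zdef}
Z_N(t)=\frac1{N!}\int_{\mathbb R_+^N}\prod_{i<j}\frac{(z_i-z_j)^2}{z_i+z_j}
\prod_{i=1}^N z_i^{-1/2}e^{tz_i-z_i^2/2}\,\dd z_i .
\end{equation}
We denote by $\langle\cdot\rangle_N$ the average for the probability measure
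proportional to the integrand. The substitution $z_i=\varrho\lambda_i$, with
$\varrho=\sum_i z_i$, gives for $N\geq2$
\begin{equation}\label{transform}
N!\,C_NZ_N(t)=\int f_N(s)K_N(s,t)\,\dd s,\qquad
K_N(s,t)=\int_0^\infty\varrho^{N^2/2-1}e^{t\varrho-s\varrho^2/(2N)}\,\dd\varrho .
\end{equation}
The function $Z_N$ determines $f_N$. Indeed, its Taylor coefficients at $0$ are
explicit multiples of the moments $\int f_N(s)s^{-N^2/4-j/2}\dd s$, $j\geq0$.

For $t>0$ we define $\cZ_N$ by
\begin{equation}\label{Znorm}
Z_N(t)=\Big(\prod_{j<N}j!\Big)(4\pi)^{N/2}(2t)^{-N^2/2}e^{Nt^2/2}\,\cZ_N(t),
\end{equation}
and we use the variables
\begin{equation}\label{vars}
T=\frac{t^2}6,\qquad \xi_k=\frac kT,\qquad
h=\Big(\frac3{2T}\Big)^{1/5},\qquad x_k=h(k-T).
\end{equation}
Note that $\xi_k-1=\frac23h^4x_k$. The transition will occur at $N=T$.

\subsection{Our results}

\subsubsection{Finite $N$}

Set $r_0=\psi_{-1}=\chi_{-1}=0$ and
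\[
r_k=\frac{Z_{k+1}Z_{k-1}}{Z_k^2}\ \ (k\geq1),\qquad
\psi_k=\sqrt\pi\,\frac{Z_k}{Z_{k+1}}\,\langle z_1\cdots z_k\rangle_k,\qquad
\chi_k=\psi_k-\psi_{k-1}\ \ (k\geq0).
\]

\begin{theorem}\label{thexact}
For every real $t$ we have $\chi_k>0$ for $k\geq0$, and
\begin{equation}\label{rec}
\boxed{\begin{aligned}
r_{k-1}+r_k+r_{k+1}+\frac k{2r_k}&=t+\chi_k^2+\chi_k\chi_{k-1}+\chi_{k-1}^2
&&(k\geq1),\\
r_{k+1}(\chi_{k+1}+2\chi_k)+r_k(\chi_{k-1}+2\chi_k)&=(t+\chi_k^2)\,\chi_k
&&(k\geq0).
\end{aligned}}
\end{equation}
The initial values are $\chi_0=\sqrt\pi/Z_1$ and $r_1=t+\chi_0^2-Z_1'/Z_1$.
\end{theorem}

Thus every $Z_N$ is obtained by rational operations from the parabolic cylinder
integral $Z_1$ and its derivative. Without the terms in $\chi$, the first line
is the discrete Painlev\'e I equation.

\subsubsection{Regime I}

For $0\leq\xi<1$ put $m=\sqrt{1-\xi}$ and
\begin{equation}\label{F01}
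F_0(\xi)=\frac{\xi^2}2\ln\frac2{1+m}-\frac{(1-m)^3(7+9m)}{24},\qquad
F_1(\xi)=\frac1{12}\ln\frac{1+m}{2m}.
\end{equation}
These are the free energies of genus $0$ and $1$ of the quartic model \cite{BIZ}.

\begin{theorem}\label{thI}
{\rm(a)} Fix $\epsilon>0$ and an integer $G\geq0$. As $t\to+\infty$, uniformly
for $1\leq N\leq(1-\epsilon)T$,
\[
\ln\cZ_N(t)=\sum_{g=0}^GT^{2-2g}F_g(\xi_N)+O(T^{-2G}).
\]
Here $F_g$ is analytic on $[0,1)$, with Taylor series
$\xi^{2-2g}\sum_{\mathfrak m}(\xi/12)^{|\mathfrak m|}/|\mathrm{Aut}\,\mathfrak m|$.
The sum is over connected four-valent maps of genus $g$, and $|\mathfrak m|$ is
the number of vertices.

{\rm(b)} Parametrize $s\in(1,s_1)$ by $m\in(0,1)$ through the decreasing
bijection
\begin{equation}\label{sm}
s=\frac{9(1+m)(35+35m+5m^2-3m^3)}{16(2+m)^4}.
\end{equation}
As $N\to\infty$, uniformly on compact subsets of $(1,s_1)$,
\begin{equation}\label{densI}
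\boxed{\begin{aligned}
f_N(s)&\sim
\frac{16N(2+m)^{11/2}}{27(1+m)^3\sqrt{\pi(1-m)^3(25+34m+13m^2)}}
\Big(\frac{1+m}{2m}\Big)^{1/12}e^{-N^2\Phi_I(s)},\\
\Phi_I(s)&=\frac12\ln\frac{2(2+m)^2}{3(1-m^2)}+\frac{(1-m)(5+3m)}{24(1+m)^2}.
\end{aligned}}
\end{equation}
\end{theorem}

In \cite{BN} the rate function is given by integrals of theta functions.
Formula \eqref{densI} shows that it is elementary. Define
\begin{equation}\label{Phireg}
\Phi_{\rm reg}(s)=\frac5{24}+\frac12\ln\frac83+\frac{64}{27}(s_1-s)
+\frac{8192}{2025}(s_1-s)^2 .
\end{equation}
Then $\Phi_I(s)-\Phi_{\rm reg}(s)\sim 2^{24}\sqrt2\,15^{-6}(s_1-s)^{5/2}$ as
$s\uparrow s_1$, in agreement with \cite{BN}.

\subsubsection{Transition I--II}

\begin{theorem}\label{thy}
The Painlev\'e I equation $y''=6y^2+x$ has exactly one solution
$y:\mathbb R\to\mathbb C$ such that
\begin{equation}\label{ybc}
\im y>0\ \text{ on }\mathbb R,\qquad
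y\sim\sqrt{-x/6}\ \ (x\to-\infty),\qquad y\sim i\sqrt{x/6}\ \ (x\to+\infty).
\end{equation}
It is a tritronqu\'ee solution. The conditions
\begin{equation}\label{taudef}
(\ln\tau)''=-y,\qquad
\tau(x)\sim|x|^{-1/48}\exp\Big(-\frac{4|x|^{5/2}}{15\sqrt6}\Big)\ \ (x\to-\infty)
\end{equation}
define a function without real zeros, and $|\tau(x)|^2\sim x^{-1/24}$ as
$x\to+\infty$.
\end{theorem}

The absence of real poles is also a consequence of the theorem of Costin, Huang
and Tanveer \cite{CHT}, which we do not use. The next statement is our main
result.

\begin{theorem}\label{thmain}
{\rm(a)} Let $s=s_1+\frac{225}{512}\big(\frac23\big)^{1/5}N^{-4/5}x$. As
$N\to\infty$, uniformly for $x$ in compact subsets of $\mathbb R$,
\begin{equation}\label{main}
\boxed{f_N(s)\sim\frac{512}{135\sqrt\pi}\,2^{5/12}\Big(\frac32\Big)^{1/120}
N^{31/30}\,e^{-N^2\Phi_{\rm reg}(s)}\,|\tau(x)|^2 .}
\end{equation}
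{\rm(b)} Let $P(\xi)=\frac12\xi^2\ln2-\frac12\xi+\frac5{24}$. As $t\to+\infty$,
uniformly over the integers $N$ for which $x_N$ lies in a fixed compact set,
\begin{gather}
1-\frac{6r_N}t+i\sqrt{\frac6t}\,\chi_N=2h^2\big(y(x_N)+o(1)\big),\label{Ylim}\\
\ln\cZ_N(t)=T^2P(\xi_N)-\frac1{24}\ln\frac{8h^4}3+\ln|\tau(x_N)|^2+o(1).
\label{Zlim}
\end{gather}
\end{theorem}

The two tails of $|\tau|^2$ account for the one-sided singularity found in
\cite{BN}. The term $(-x)^{5/2}$ in $\ln\tau$ becomes purely imaginary for $x>0$
and disappears from the modulus.

All the results concern the Bures measure itself. We do not treat the
generalized states with $n\neq1$ of \cite{BN}, or the prefactor at a fixed
$s>s_1$.

\section{Biorthogonal polynomial method}\label{secexact}

\subsection{A bilinear form}

Let $W(z)=e^{tz-z^2/2}$, and let $\cV_k$ consist of the products of $W$ with a
polynomial of degree at most $k$. For such functions put
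\[
\ell(f)=\int_0^\infty\frac{f(z)}{\sqrt z}\,\dd z,\qquad
B(f,g)=\int_0^\infty\!\!\int_0^\infty
\frac{2w}{z+w}\,\frac{f(z)g(w)}{\sqrt{zw}}\,\dd z\,\dd w .
\]
We write $zf$ for the product of $f$ with its variable. We have
\begin{align}
B(f,g)+B(g,f)&=2\ell(f)\ell(g),\label{B1}\\
B(zf,g)+B(f,zg)&=2\ell(f)\ell(zg),\label{B2}\\
B(f,g')+B(g,f')&=-2\pi f(0)g(0).\label{B3}
\end{align}
The first two identities are immediate. For the third, set
$z=\varrho\cos^2\vartheta$ and $w=\varrho\sin^2\vartheta$. Its left side becomes
$4\int_0^{\pi/2}\dd\vartheta\int_0^\infty\partial_\varrho[f(z)g(w)]\,\dd\varrho$.
This identity depends on the exponent $-1/2$ in the Bures weight, and it is what
closes the recurrences.

Define $\varphi_{-1}=0$ and
\[
\varphi_k(z)=\frac{Z_k}{Z_{k+1}}\Big\langle\prod_{i=1}^k(z-z_i)\Big\rangle_kW(z),
\qquad \varphi_k^\pm=\varphi_k\pm\varphi_{k-1}.
\]
Then $\sqrt\pi\,\varphi_k(0)=(-1)^k\psi_k$ and
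$\sqrt\pi\,\varphi_k^+(0)=(-1)^k\chi_k$. The next lemma is a form of the partial
skew-orthogonality of \cite{CHHL}.

\begin{lemma}\label{lorth}
We have $2\ell(\varphi_k)=1+(-1)^k$. For $g\in\cV_k$,
\[
B(g,\varphi_k)=\ell(g),\qquad B(\varphi_k,g)=(-1)^k\ell(g).
\]
\end{lemma}

\begin{proof}
Let $u\geq0$. Regard $w$ as one more particle, symmetrize, and use partial
fractions:
\[
\int_0^\infty\frac{2w}{u+w}\frac{\varphi_k(w)}{\sqrt w}\,\dd w
=\Big\langle\sum_j\frac{2z_j}{u+z_j}\prod_{i\neq j}\frac{z_j+z_i}{z_j-z_i}
\Big\rangle_{k+1}
=1-\Big\langle\prod_{i=1}^{k+1}\frac{u-z_i}{u+z_i}\Big\rangle_{k+1}.
\]
Taking $u=0$ gives $\ell(\varphi_k)$. Now integrate against $g(u)u^{-1/2}\dd u$.
The last term gives the integral, against a symmetric weight in
$(z_1,\dots,z_{k+1},u)$, of the product of
\[
\prod_i\frac{u-z_i}{u+z_i}\prod_{i<j}\frac{z_j-z_i}{z_j+z_i}
\qquad\text{and}\qquad\frac{g(u)}{W(u)}\prod_{i<j}(z_j-z_i).
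\]
The first factor is antisymmetric in all $k+2$ variables. The second is a
polynomial of degree less than $\binom{k+2}2$, so its antisymmetrization is zero.
Hence $B(g,\varphi_k)=\ell(g)$. The other formula follows from \eqref{B1}.
\end{proof}

It follows that $B(\varphi_k^+,g)=B(g,\varphi_k^-)=0$ for $g\in\cV_{k-1}$, and
that
\begin{equation}\label{biorth}
B(\varphi_j^+,\varphi_k)=1\quad(0\leq j\leq k),\qquad
B(\varphi_j^+,\varphi_k^-)=\delta_{jk}.
\end{equation}
So $\varphi_k^+/W$ is a Cauchy biorthogonal polynomial with positive leading
coefficient. By Heine's formula and Cauchy's determinant \cite{BGS}, it is a
positive multiple of
\[
\int_{\mathbb R_+^{2k}}\prod_i(z-z_i)\,
\frac{\prod_{i<j}(z_i-z_j)^2(w_i-w_j)^2}{\prod_{i,j}(z_i+w_j)}
\prod_i\sqrt{\frac{w_i}{z_i}}\,W(z_i)W(w_i)\,\dd z_i\,\dd w_i .
\]
Setting $z=0$ proves that $\chi_k>0$.

\subsection{Recurrences: proof of Theorem~\ref{thexact}}

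Put $\mu_k=\ell(z\varphi_k)$ and $b_k=\mu_k-\mu_{k-1}$. Comparing leading
coefficients gives
\[
B(\varphi_{k+1}^+,z\varphi_k)=r_{k+1},\qquad
B(\varphi_{k+1}^+,\varphi_k')=-r_{k+1}.
\]
By \eqref{B3}, $B(\varphi_k,\varphi_k')=-\psi_k^2$. Lemma~\ref{lorth} turns these
two relations into
\[
B(\varphi_k,z\varphi_k)=r_{k+1}+(-1)^k\mu_k,\qquad
(-1)^k\ell(\varphi_k')=r_{k+1}-\psi_k^2 .
\]
If $j<k$, then $z\varphi_j$ and $\varphi_j'$ belong to $\cV_k$, so we may use
\eqref{B2}, \eqref{B3} and the lemma. Altogether, for $k\geq0$ and
$-1\leq j\leq k$,
\begin{align}
B(\varphi_j,z\varphi_k)&=\delta_{jk}r_{k+1}+\big(1+(-1)^j\big)\mu_k-\mu_j,
\label{T1}\\
B(\varphi_j,\varphi_k')&=\delta_{jk}r_{k+1}
-(-1)^{j+k}\big(r_{j+1}+\psi_k^2-(\psi_k-\psi_j)^2\big),\label{T2}\\
B(z\varphi_k,\varphi_j)&=\mu_j-\delta_{jk}r_{k+1}.\label{T3}
\end{align}

Since $W'=(t-z)W$, the function $\varphi_k'+(z-t)\varphi_k$ vanishes for $k=0$.
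For $k\geq1$ it equals $(k/r_k)\varphi_{k-1}$ modulo $\cV_{k-2}$. Apply
$B(\varphi_k^+,\cdot)$ and $B(\varphi_{k-1}^+,\cdot)$ to it. By \eqref{biorth},
\eqref{T1} and \eqref{T2},
\begin{align}
b_k+r_{k+1}+r_k-\chi_k^2-t&=0&&(k\geq0),\label{S1}\\
2b_k+b_{k-1}+r_k-r_{k-1}+(\chi_k+\chi_{k-1})^2-\chi_k^2-t&=k/r_k&&(k\geq1).
\nonumber
\end{align}
Eliminating $b_k$ and $b_{k-1}$ gives the first line of \eqref{rec}.

Next, \eqref{biorth}, \eqref{T3} and $B(z\varphi_k,\varphi_{k+1})=\mu_k$ give the
expansion
\[
z\varphi_k=\sum_{j=0}^kb_j\varphi_j^++r_{k+1}(\varphi_{k+1}^+-\varphi_k^+).
\]
Evaluate at $z=0$ and subtract the same identity for $k-1$. This yields
\[
b_k\chi_k=r_{k+1}(\chi_{k+1}+\chi_k)+r_k(\chi_k+\chi_{k-1}),
\]
which by \eqref{S1} is the second line of \eqref{rec}. Finally $b_0=Z_1'/Z_1$, so
\eqref{S1} gives $r_1$. \qed

\section{Positivity method}\label{secpos}

The use of positivity to control a nonlinear recurrence goes back to work on
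Freud's equation \cite{LQ}. Our energy inequality is modelled on the monotonicity
argument of Lasry and Lions \cite{LL}, and Lemma~\ref{lcrit} is a bound of
Keller--Osserman type.

From now on $t$ is large, and $c,C$ are positive constants independent of $t$ and
$k$. For a sequence $f$ write
\[
\nabla f_k=f_k-f_{k-1},\qquad\Delta f_k=f_{k+1}-2f_k+f_{k-1},\qquad
Q_k(f)=f_k^2+f_kf_{k-1}+f_{k-1}^2 .
\]
With $R_k=6r_k/t$ and $X_k=\sqrt{6/t}\,\chi_k$, the recurrences read
\begin{align}
R_{k-1}+R_k+R_{k+1}+3\xi_k/R_k&=6+Q_k(X),\label{A}\\
R_{k+1}(X_{k+1}+2X_k)+R_k(X_{k-1}+2X_k)&=(6+X_k^2)X_k.\label{B}
\end{align}

\subsection{Uniform bounds and energy inequality}

Let $\theta_k=X_k/X_{k-1}$ for $k\geq1$, and $\theta_0^{-1}=0$. For a finitely
supported real sequence $f$ set
\[
\cE(f)=\sum_{k\geq1}\Big[\Big(\frac{3\sqrt{\xi_k}}{R_k}-1\Big)f_k^2
-2f_kf_{k+1}\Big].
\]

\begin{lemma}\label{lbounds}
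For $k\leq2T$ we have $c\,\xi_k\leq R_k\leq\sqrt{3\xi_k/2}$ and $X_k\leq C$. For
$T/4\leq k\leq2T$ we have $c\leq\theta_k\leq C$. The form $\cE$ is nonnegative,
and $\cE(f)\geq c\sum_k(\nabla f_k)^2$ if $f$ is supported in $[T/2,3T/2]$.
\end{lemma}

\begin{proof}
Divide \eqref{B} by $X_k$, add the results for $k$ and $k-1$, and substitute in
twice \eqref{A}. For $k\geq1$ this gives
\begin{equation}\label{positive}
\boxed{\frac{6\xi_k}{R_k}=(X_k+X_{k-1})^2+R_k(2+\theta_k+\theta_k^{-1})
+R_{k+1}\theta_{k+1}+R_{k-1}\theta_{k-1}^{-1}.}
\end{equation}
Every term on the right is nonnegative. Hence $4R_k^2\leq6\xi_k$ and
$R_k(X_k+X_{k-1})^2\leq6\xi_k$. So $R_k(X_k+X_{k-1})\leq C$ for $k\leq2T+1$. Now
\eqref{B} bounds $X_k$, then \eqref{A} gives $R_k\geq c\,\xi_k$, and then
\eqref{positive} bounds $\theta_k^{\pm1}$.

Define $a_k>0$ by $2a_k^2=\theta_k+\theta_{k+1}R_{k+1}/R_k$, and put
$a_0^{-1}=0$. For $k\geq2$,
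\[
2a_{k-1}^2\Big(\frac1{\theta_k}+\frac{R_{k-1}}{R_k\theta_{k-1}}\Big)
=\frac{\theta_{k-1}}{\theta_k}+\frac{\theta_k}{\theta_{k-1}}
+\frac{R_{k-1}}{R_k}+\frac{R_k}{R_{k-1}}\geq4 .
\]
Dividing \eqref{positive} by $2R_k$, we obtain
$3\xi_k/R_k^2\geq1+a_k^2+a_{k-1}^{-2}$. Therefore
\[
\frac{3\sqrt{\xi_k}}{R_k}\geq\sqrt{3(1+a_k^2+a_{k-1}^{-2})}
=:1+a_k+a_{k-1}^{-1}+d_k ,
\]
and so
\[
\cE(f)\geq\sum_{k\geq1}\big[a_k^{-1}(f_{k+1}-a_kf_k)^2+d_kf_k^2\big].
\]
The identity $3(1+a^2+b^2)-(1+a+b)^2=(a-1)^2+(b-1)^2+(a-b)^2$ shows that
$d_k\geq0$. For $T/3\leq k\leq7T/4$ the numbers $a_k^{\pm1}$ and $a_{k-1}^{\pm1}$
are bounded, and it also shows that $d_k\geq c(a_k-1)^2$. The last claim follows
from $\nabla f_{k+1}=(f_{k+1}-a_kf_k)+(a_k-1)f_k$.
\end{proof}

We now compare $(R,X)$ with an approximate solution $(\rho,0)$. The two are not
assumed to be close. Let $\rho_0=0$ and $0<\rho_k\leq1$ for $k\geq1$, and put
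\[
e_k=\rho_{k-1}+\rho_k+\rho_{k+1}+\frac{3\xi_k}{\rho_k}-6,\qquad
v_k=R_k-\rho_k,\qquad D_k=v_k^2+X_k^2 .
\]

\begin{lemma}\label{lenergy}
If $(\zeta_k)_{k\geq0}$ is nonnegative and supported in $[0,3T/2]$, then
\begin{multline}\label{energy}
\cE(\zeta v)+\frac12\sum_{k\geq1}\rho_k\big(\nabla(\zeta X)_k\big)^2
+\sum_{k\geq1}\frac{3\sqrt{\xi_k}}{R_k}\Big(\frac{\sqrt{\xi_k}}{\rho_k}-1\Big)
\zeta_k^2v_k^2
+\frac32\sum_{k\geq0}(2-\rho_k-\rho_{k+1})\zeta_k^2X_k^2\\
\leq\sum_{k\geq1}\zeta_k^2e_kv_k+C\sum_{k\geq1}(\nabla\zeta_k)^2(D_k+D_{k-1}).
\end{multline}
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the last sum in \eqref{energy}. By \eqref{A},
\[
\Big(\frac{3\xi_k}{R_k\rho_k}-1\Big)v_k-v_{k-1}-v_{k+1}+Q_k(X)=e_k .
\]
Multiply by $\zeta_k^2v_k$ and sum, using $v_0=0$ and
$\zeta_k^2+\zeta_{k-1}^2=2\zeta_k\zeta_{k-1}+(\nabla\zeta_k)^2$. We find that the
first and third terms of \eqref{energy} add up to
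\begin{equation}\label{E1}
\sum\zeta_k^2e_kv_k-\sum\zeta_k^2v_kQ_k(X)+O(\mathcal R).
\end{equation}
Multiplying \eqref{B} by $\frac12\zeta_k^2X_k$ and summing gives in the same way
\[
\sum R_kQ_k(\zeta X)=\sum\zeta_k^2\big(3X_k^2+\tfrac12X_k^4\big)+O(\mathcal R).
\]
We subtract $\sum\rho_kQ_k(\zeta X)$, using
$Q_k(f)=\frac32(f_k^2+f_{k-1}^2)-\frac12(\nabla f_k)^2$. This shows that the
second and fourth terms of \eqref{energy} add up to
\begin{equation}\label{E2}
\sum v_kQ_k(\zeta X)-\frac12\sum\zeta_k^2X_k^4+O(\mathcal R).
\end{equation}
Finally,
$\zeta_k^2Q_k(X)-Q_k(\zeta X)
=\nabla\zeta_k\,[\zeta_kX_kX_{k-1}+(\zeta_k+\zeta_{k-1})X_{k-1}^2]$.
The bracket is at most
$C(\zeta_kX_k^2+\zeta_{k-1}X_{k-1}^2+|\nabla\zeta_k|X_{k-1}^2)$. As $v_k$ is
bounded,
\[
|v_k|\,\big|\zeta_k^2Q_k(X)-Q_k(\zeta X)\big|
\leq\tfrac14\big(\zeta_k^2X_k^4+\zeta_{k-1}^2X_{k-1}^4\big)
+C(\nabla\zeta_k)^2(v_k^2+X_{k-1}^2).
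\]
Adding \eqref{E1} and \eqref{E2} proves the lemma.
\end{proof}

\subsection{Bound at the critical scale}

Put $u_k=1-R_k$ and $Y_k=u_k+iX_k$.

\begin{lemma}\label{lcrit}
If $|\xi_j-1|\leq1/4$, then $|Y_j|\leq Ch^2(1+|x_j|)^{1/2}$.
\end{lemma}

\begin{proof}
Equations \eqref{A} and \eqref{B} can be written
\begin{align*}
\Delta u_k&=\frac{3u_k^2+3(\xi_k-1)}{R_k}-Q_k(X),\\
R_{k+1}\nabla X_{k+1}-R_k\nabla X_k&=X_k^3+3(u_k+u_{k+1})X_k .
\end{align*}
Introduce
\[
J_k=\nabla u_k+iR_k\nabla X_k,\qquad
G(u+iX)=\frac{3u^2}{1-u}-3X^2+i(X^3+6uX).
\]
For $T/2\leq k\leq3T/2$ we have $X_{k-1}\leq CX_k$, and therefore
\begin{equation}\label{complex}
J_{k+1}-J_k=G(Y_k)+\frac{3(\xi_k-1)}{R_k}
+O\big(|Y_k|(|\nabla Y_k|+|\nabla Y_{k+1}|)\big).
\end{equation}
By Lemma~\ref{lbounds}, $Y_k$ stays in a fixed compact rectangle on which $u<1$.
On this rectangle $G$ vanishes only at $0$, because a zero with $X\neq0$ would
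satisfy $X^2=-6u$ and $u=6/5$. Also $G(Y)=3Y^2+O(|Y|^3)$. So the function
$H(Y)=\overline{G(Y)}/|Y|$, with $H(0)=0$, is Lipschitz on the rectangle and
satisfies $GH\geq c|Y|^3$.

Define $L>1$ by $L^{-4}=\max(|\xi_j-1|,T^{-4/5})$. Take
$\zeta_k=\phi_k^3$ with $\phi_k=(1-|k-j|/L)_+$. On the support of $\zeta$ we have
$|\xi_k-1|\leq2L^{-4}\leq1/2$. Let
\[
\mathcal S=\sum\big((\nabla\zeta_k)^2+(\nabla\zeta_{k+1})^2\big)|Y_k|^2
+L^{-4}\sum\zeta_k^2|Y_k| .
\]
Apply Lemmas~\ref{lenergy} and~\ref{lbounds} with $\rho_k=1$ for $k\geq1$. On the
support, $v_k=-u_k$ and $e_k=3(\xi_k-1)$, so
\begin{equation}\label{cacc}
\sum|\nabla(\zeta Y)_k|^2\leq C\mathcal S,\qquad\text{and hence}\qquad
\sum(\zeta_k+\zeta_{k-1})^2|\nabla Y_k|^2\leq C\mathcal S .
\end{equation}

Next multiply \eqref{complex} by $\zeta_k^2H(Y_k)$ and sum. Summation by parts
and \eqref{cacc} bound the left side by $C\mathcal S$. The term in $\xi_k-1$ is
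also $O(\mathcal S)$. For any $\varepsilon>0$, the error term contributes at most
$\varepsilon\sum\zeta_k^2|Y_k|^4+C_\varepsilon\mathcal S$. Since $Y$ is bounded,
we conclude that
\[
\sum\zeta_k^2|Y_k|^3\leq C\mathcal S .
\]
On the other hand, $|\nabla\zeta_k|+|\nabla\zeta_{k+1}|\leq C(\phi_k^2/L+L^{-3})$,
and $\mathcal S$ has $O(L)$ nonzero terms. Young's inequality gives
\[
\mathcal S\leq\varepsilon\sum\zeta_k^2|Y_k|^3+C_\varepsilon L^{-5}.
\]
Thus $\mathcal S\leq CL^{-5}$. By \eqref{cacc} and the Cauchy--Schwarz inequality,
$|Y_j|^2\leq CL\mathcal S\leq CL^{-4}$, which is the claim.
\end{proof}

\section{Regime I}\label{secI}

The definition \eqref{Znorm} and Laplace's method give
\begin{equation}\label{second}
\Delta\ln\cZ_k=\ln\frac{2R_k}{\xi_k},\qquad\cZ_0=1,\qquad
\ln\cZ_1=\frac1{16T}+O(T^{-2}).
\end{equation}

\subsection{Asymptotics up to the transition}

Let $m_k=\sqrt{1-\xi_k}=2h^2\sqrt{-x_k/6}$. For $x_k\leq-1$ choose
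\begin{equation}\label{rho}
\rho_k=(1-m_k)(1+\varepsilon_k),\qquad
\varepsilon_k=\frac1{24T^2m_k^4}=\frac{h^2}{24x_k^2},
\end{equation}
and let $\rho_k=1$ otherwise.

\begin{lemma}\label{lsoft}
With this choice, $\sum_{x_k\leq-3}|x_k|^{13/2}D_k\leq Ch^3$.
\end{lemma}

\begin{proof}
For $x_k\leq-1$ we have $\varepsilon_k\leq m_k/19$. Hence $1-\rho_k\geq m_k/2$,
and $\sqrt{\xi_k}/\rho_k-1\geq m_k/2$ if $k\geq1$. For $k\geq1$ and $x_k\leq-2$,
Taylor's formula gives
\[
3\rho_k+\frac{3\xi_k}{\rho_k}-6=-6m_k\varepsilon_k+O(\varepsilon_k^2),\qquad
\Delta\rho_k=\frac1{4T^2m_k^3}+O(\varepsilon_k^2).
\]
The main terms cancel, so $e_k=O(h^4x_k^{-4})$. We use \eqref{energy} with
$\zeta_k=(-x_k-2)_+^3$ and drop its first two terms:
\[
c\,h^2\sum\zeta_k^2|x_k|^{1/2}D_k\leq\sum\zeta_k^2|e_kv_k|
+Ch^2\sum_{x_k\leq-1}|x_k|^4D_k .
\]
The first term on the right is at most a quarter of the left side plus
$Ch^6\sum_{x_k\leq-2}|x_k|^{-5/2}\leq Ch^5$. In the second, the terms with
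$|x_k|$ above a large constant are at most another quarter of the left side.
There are $O(1/h)$ remaining terms, and they have $D_k=O(h^4)$ by
Lemma~\ref{lcrit}. So the left side is $O(h^5)$.
\end{proof}

\begin{lemma}\label{lfree}
Uniformly for $x_N\leq-3$,
\[
\ln\cZ_N=T^2F_0(\xi_N)+F_1(\xi_N)+O\big(|x_N|^{-7/4}+h^2\big).
\]
\end{lemma}

\begin{proof}
Differentiating \eqref{F01} gives
\[
F_0''=\ln\frac2{1+m},\qquad F_1''+\frac1{12}F_0''''=\frac1{24m^4},\qquad
F_0=\frac{\xi^3}{24}+O(\xi^4),\qquad F_1=\frac\xi{48}+O(\xi^2).
\]
Let $\Gamma_k=\ln\cZ_k-T^2F_0(\xi_k)-F_1(\xi_k)$. By \eqref{second},
$\Gamma_0=0$ and $\Gamma_1=O(T^{-2})$. The derivatives $F_0^{(6)}$ and
$F_1^{(4)}$ are $O(m^{-8})$, so for $k\geq1$ and $x_k\leq-3$,
\[
\Delta\Gamma_k=\ln(R_k/\rho_k)+O(\varepsilon_k^2)
=O\big(|v_k|/\xi_k+h^4x_k^{-4}\big).
\]
Now $\Gamma_N=N\Gamma_1+\sum_{k=1}^{N-1}(N-k)\Delta\Gamma_k$, and
$N-k\leq|x_k|/h\leq T$. The terms $h^4x_k^{-4}$ contribute $O(h^2)$. For the
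others we use Lemma~\ref{lsoft} and the Cauchy--Schwarz inequality. If
$\xi_k\leq1/2$, then $|x_k|\geq ch^{-4}$, and these indices contribute at most
$CT^2\sum|v_k|/k\leq CT^2h^{29/2}=O(h^{9/2})$. The remaining indices contribute
at most
\[
Ch^{-1}\sum_{k<N}|x_kv_k|\leq Ch^{1/2}\Big(\sum_{k<N}|x_k|^{-9/2}\Big)^{1/2}
\leq C|x_N|^{-7/4}.\qedhere
\]
\end{proof}

\subsection{Expansion to all orders: proof of Theorem~\ref{thI}(a)}

Insert $\rho_k=\xi_k\sum_jT^{-2j}A_j(\xi_k)$, with $A_0=1/(1+m)$, in the equation
$e_k=0$. At order $T^{-2j}$, $j\geq1$, the coefficient of $A_j$ is $-6m(1+m)$. So
the $A_j$ are determined recursively and are analytic on $[0,1)$.

Fix an integer $p\geq1$. Take for $\rho_k$ the series truncated at $j=p$ when
$\xi_k\leq1-\epsilon/4$, and $1$ otherwise. Apply \eqref{energy} with
$\zeta_k=(1-\epsilon/2-\xi_k)_+^{2p}$. The left side is at least
$c_\epsilon\sum\zeta_k^2D_k$, and $e_k=O(T^{-2p})$ on the support. Moreover
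$(\nabla\zeta_k)^2+(\nabla\zeta_{k+1})^2\leq\eta\zeta_k^2+C_\eta T^{-4p}$ for
every $\eta>0$. Hence $v_k^2=O(T^{1-4p})$ for $\xi_k\leq1-\epsilon$.

Laplace's method expands $\ln\cZ_1$ to all orders in $1/T$. Since $p$ is
arbitrary, summing \eqref{second} by the Euler--Maclaurin formula gives an
asymptotic expansion $\sum_{j\geq0}T^{2-j}\widetilde F_j(\xi_N)$ of $\ln\cZ_N$.
It is uniform for $1\leq N\leq(1-\epsilon)T$, and the $\widetilde F_j$ are
analytic on $[0,1)$.

To identify them, fix $N$ and let $t\to\infty$. Let $M,A$ be independent
$N\times N$ Hermitian matrices, each with Gaussian weight
$e^{-\mathrm{Tr}(\cdot)^2/2}$. Integration over $A$ produces
$\prod_{i,j}((z_i+z_j)/2t)^{-1/2}$, where the $z_i$ are the eigenvalues of $M+t$.
Therefore
\[
\cZ_N(t)=\mathbb E\big[\mathbf 1_{M+t>0}\,e^{-\mathrm{Tr}(MA^2)/(2t)}\big].
\]
By Laplace's method in $M$, the expansion in $1/t$ is found by dropping the
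indicator and expanding the exponential. Averaging each term over $M$ first gives
the formal series $\mathbb E\exp(\mathrm{Tr}A^4/(48T))$. By Wick's formula
\cite{BIZ}, its logarithm is
$\sum_{\mathfrak m}N^{2-2g(\mathfrak m)}(\xi_N/12)^{|\mathfrak m|}
/|\mathrm{Aut}\,\mathfrak m|$. In both expansions the coefficient of each power
of $T$ is a polynomial in $N$. Comparing them gives $\widetilde F_{2g+1}=0$ and
$\widetilde F_{2g}=F_g$. For $g=0,1$ these are the functions \eqref{F01}, by
Lemma~\ref{lfree}. \qed

\section{Transition I--II}\label{sectrans}

\subsection{Asymptotics of $r_k$ and $\chi_k$}

Let $y_T$ be the piecewise linear function with $y_T(x_k)=Y_k/(2h^2)$. Suppose
that $x_k$ stays in a compact set. Then $Y_k=O(h^2)$ by Lemma~\ref{lcrit}, and
\eqref{complex} gives $\Delta Y_k=O(h^4)$. Interpolating between these two bounds
over $1/h$ consecutive indices gives $\nabla Y_k=O(h^3)$. So
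$J_k=\nabla Y_k+O(h^5)$, and \eqref{complex} becomes
\begin{equation}
\boxed{\Delta Y_k=3Y_k^2+2h^4x_k+O(h^5).}
\end{equation}
By the Arzel\`a--Ascoli theorem, every sequence $T\to\infty$ has a subsequence
along which $y_T$ converges locally uniformly. The limit $y$ solves $y''=6y^2+x$
on all of $\mathbb R$. It satisfies $\im y\geq0$ and $|y|\leq C(1+|x|)^{1/2}$.
Lemma~\ref{lsoft} gives in addition
\begin{equation}\label{L2}
\int_{-\infty}^{-3}|x|^{13/2}|\widetilde y(x)|^2\,\dd x<\infty,\qquad
\widetilde y=y-\sqrt{-x/6}+\frac1{48x^2}.
\end{equation}

We show that $y$ satisfies \eqref{ybc}, and that \eqref{ybc} determines it. This
proves the first sentence of Theorem~\ref{thy}. It also shows that the whole
family $y_T$ converges, which is \eqref{Ylim}.

\begin{lemma}\label{lcomp}
Let $y_1,y_2$ solve $y''=6y^2+\phi(x)$ on $\mathbb R$, with $\phi$ real and
continuous, and suppose that $I_j=\im y_j>0$. Put $d=|y_1-y_2|$,
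$g=\sqrt{I_1I_2}$ and $\cW=g^2(d/g)'$. Then, as distributions,
\[
\cW'\geq\frac{gd}4\Big(\frac{I_1'}{I_1}-\frac{I_2'}{I_2}\Big)^2\geq0 .
\]
\end{lemma}

\begin{proof}
Let $U=6\re(y_1+y_2)$. From $(y_1-y_2)''=6(y_1+y_2)(y_1-y_2)$ and Kato's
inequality, $d''\geq Ud$. From $I_j''=12(\re y_j)I_j$ we get
$g''/g=U-\frac14(I_1'/I_1-I_2'/I_2)^2$. Finally $\cW'=gd''-dg''$.
\end{proof}

\paragraph{Behaviour at $-\infty$.}
The bounds $y=O(|x|^{1/2})$ and $y''=O(|x|)$ give $\widetilde y\,'=O(|x|^{3/4})$.
Together with \eqref{L2}, this forces $\widetilde y\to0$. So
$y\sim\sqrt{-x/6}$.

\paragraph{Behaviour at $+\infty$.}
As $a\to+\infty$, the functions $\sigma\mapsto a^{-1/2}y(a+a^{-1/4}\sigma)$ are
precompact for locally uniform convergence. Their limits satisfy
\[
w''=6w^2+1,\qquad|w|\leq C,\qquad\im w\geq0\quad\text{on }\mathbb R .
\]
The function $\im w$ is a nonnegative solution of a linear second order equation.
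If it had a zero, it would vanish identically. Then $w''\geq1$, which contradicts
boundedness. The set of all such $w$ is compact and invariant under translations,
so $\im w\geq c>0$.

Apply Lemma~\ref{lcomp} to $w$ and the constant solution $i/\sqrt6$. Both $g$ and
$d/g$ are bounded, and $\cW$ is nondecreasing. Hence $\cW=0$, and $d/g$ is
constant. If this constant were positive, the lemma would make $\im w$ constant.
That gives $\re w=0$ and then $w=i/\sqrt6$, a contradiction. So
$w=i/\sqrt6$, and $y\sim i\sqrt{x/6}$. In particular $\im y$ is not identically
zero, so it is positive everywhere.

\paragraph{Uniqueness.}
Let $y_1,y_2$ be two solutions satisfying \eqref{ybc}. Near $-\infty$ we have
$\re y_j>0$. So $d$, $I_1$ and $I_2$ are convex there. They are also nonnegative
and $O(|x|^{1/2})$, hence nondecreasing and bounded near $-\infty$. It follows
that $\cW=gd'-dg'\geq-Cg'$ there, with $g'$ integrable. Since $\cW$ is
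nondecreasing, $\cW\geq0$ on $\mathbb R$. Thus $d/g$ is nonnegative and
nondecreasing. It tends to $0$ at $+\infty$, so $y_1=y_2$.

\subsection{Asymptotics of the partition function}

By \eqref{L2}, the conditions \eqref{taudef} have a unique solution. For $x<0$ it
is
\[
\ln\tau(x)=-\frac{4|x|^{5/2}}{15\sqrt6}-\frac{\ln|x|}{48}
-\int_{-\infty}^x(x-x')\widetilde y(x')\,\dd x',
\]
and the integral is $O(|x|^{-7/4})$ as $x\to-\infty$. To prove \eqref{Zlim}, set
\[
\Lambda_k=\ln\cZ_k-T^2P(\xi_k)+\frac1{24}\ln\frac{8h^4}3-\ln|\tau(x_k)|^2 .
\]
Fix $M\geq3$. On the interval $-2M\leq x_k\leq M$, \eqref{second} and
\eqref{Ylim} give
\[
\Delta\Lambda_k=\ln(R_k/\xi_k)+2h^2\re y(x_k)+o(h^2)=o(h^2).
\]
So on this interval $\Lambda_k$ differs by $o(1)$ from an affine function of
$x_k$, which may depend on $T$. From \eqref{F01},
\[
F_0=P-\frac4{15}m^5+O(m^6),\qquad F_1=-\frac1{24}\ln(4m^2)+O(m).
\]
Since $4m_k^2=\frac83h^4|x_k|$, Lemma~\ref{lfree} gives
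$|\Lambda_k|\leq CM^{-7/4}+o(1)$ for $-2M\leq x_k\leq-M$. By affine
extrapolation, the same bound holds on $[-M,M]$, with another constant
independent of $M$. Letting $M\to\infty$ proves Theorem~\ref{thmain}(b).

\section{Distribution of purity}\label{secpurity}

We now invert \eqref{transform} and prove Theorems~\ref{thI}(b)
and~\ref{thmain}(a) together. Put $t=\beta\sqrt N$, so that $\xi_N=6/\beta^2$. We
have shown that
\[
\ln\cZ_N=N^2E(6/\beta^2)+\Theta_N+o(1)
\]
in two cases:
\begin{itemize}
\item[(i)] $\beta$ lies in a compact subset of $(\sqrt6,\infty)$, with
$E=F_0/\xi^2$ and $\Theta_N=F_1(\xi_N)$;
\item[(ii)] $\beta=\sqrt6+O(N^{-4/5})$, with $E=P/\xi^2$ and
$\Theta_N=\ln|\tau(x_N)|^2-\frac1{24}\ln(8h^4/3)$.
\end{itemize}
In both cases $E$ is smooth, and $\Theta_N$ changes by $o(1)$ when $\beta$
changes by $O(1/N)$. For uniformity it is enough to consider sequences along
which $\beta$ converges.

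\subsection{Saddle point}

Define
\[
\cF(\beta)=\frac{\beta^2-1}2-\frac{\ln\beta}2+E(6/\beta^2),\qquad
q=\cF',\qquad\nu=\cF'',\qquad\omega=\frac{\nu(1+\beta q)}{q^2}-1,
\]
and set
\begin{equation}\label{legendre}
s=\frac{\beta q+1/2}{q^2},\qquad
\Phi(s)=\frac{\ln q}2+\beta q-\frac{sq^2}2-\cF(\beta).
\end{equation}
Differentiation gives
\begin{equation}\label{derivs}
\frac{\dd s}{\dd\beta}=-\frac\omega q,\qquad\Phi'(s)=-\frac{q^2}2,\qquad
\Phi''(s)=\frac{q^2\nu}\omega .
\end{equation}

In case (i), \eqref{F01} gives $\xi E'(\xi)=(1-m)(1+3m)/(12(1+m)^2)$, and then
\begin{equation}\label{explicit}
\begin{aligned}
\beta q&=\frac{4(2+m)^2}{3(1-m)(1+m)^2},&
q^2&=\frac{8(2+m)^4}{27(1-m)(1+m)^3},\\
\nu&=\frac{2(2+m)}{3(1+m)},&
\omega&=\frac{(1-m)(25+34m+13m^2)}{4(2+m)^3}.
\end{aligned}
\end{equation}
Thus \eqref{legendre} yields \eqref{sm}, and
$\Phi=\frac12\ln(\beta q)-\xi E'-E=\Phi_I$. As $\omega>0$, the function $s$
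decreases from $s_1$ to $1$ when $m$ runs from $0$ to $1$.

In case (ii), $P$ is the second order Taylor polynomial of $F_0$ at $\xi=1$. The
values at $\beta=\sqrt6$ are therefore those of case (i) at $m=0$:
\[
s=s_1,\quad\Phi=\frac5{24}+\frac12\ln\frac83,\quad q^2=\frac{128}{27},\quad
\nu=\frac43,\quad\omega=\frac{25}{32},\quad\frac{\dd s}{\dd\xi}=\frac{225}{512}.
\]
Given $s$ as in Theorem~\ref{thmain}(a), choose $\beta$ by \eqref{legendre}. Then
$x_N=(3/2)^{1/5}T^{4/5}(\xi_N-1)=x+o(1)$. Using \eqref{derivs},
\begin{equation}\label{caseii}
N^2\Phi(s)=N^2\Phi_{\rm reg}(s)+O(N^{-2/5}),\qquad
e^{\Theta_N}\sim2^{-1/12}(3/2)^{1/120}N^{1/30}|\tau(x)|^2 .
\end{equation}

\subsection{Asymptotics of the density}

Under $\langle\cdot\rangle_N$, let $p_1=N^{-3/2}\sum z_i$, $p_2=N^{-2}\sum z_i^2$
and $S=p_2/p_1^2$. Fix real numbers $a,b$ and put $\gamma=1-2b/N$. Rescaling the
$z_i$ gives
\[
\big\langle e^{N(ap_1+bp_2)}\big\rangle_N
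=\gamma^{-N^2/4}\,
\frac{Z_N\big(\sqrt N(\beta+a/N)/\sqrt\gamma\big)}{Z_N(\beta\sqrt N)} .
\]
Up to a term depending only on $N$, we have $\ln Z_N=N^2\cF+\Theta_N+o(1)$. The
logarithm of the last display is therefore
\begin{equation}\label{mgf}
N(aq+bsq^2)+\tfrac12\big[\nu(a+\beta b)^2+2qab+(1+3\beta q)b^2\big]+o(1).
\end{equation}
So $N(p_1-q,\,p_2-sq^2)$ is asymptotically Gaussian. Linearizing $S$ corresponds
to $(a,b)=(-2s/q,1/q^2)$. Hence $N(S-s)$ is asymptotically centered Gaussian with
variance $(1+\beta q)\omega/q^4$. Appendix~\ref{applocal} shows that the
densities converge as well. Thus the density $g_N$ of $S$ satisfies
\begin{equation}\label{local}
g_N(s)\sim\frac{Nq^2}{\sqrt{2\pi(1+\beta q)\omega}} .
\end{equation}

The change of variables that gave \eqref{transform} also gives
$g_N=f_NK_N/(N!\,C_NZ_N)$. By \eqref{bures}, \eqref{Znorm} and Stirling's formula,
\[
N!\,C_NZ_N=\Gamma(N^2/2)\,(2/t)^{N^2/2}e^{Nt^2/2}\cZ_N
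\sim\frac{2\sqrt\pi}N\,N^{3N^2/4}e^{N^2\cF+\Theta_N}.
\]
By \eqref{legendre}, the saddle point of $K_N(s,t)$ is $\varrho=N^{3/2}q$.
Laplace's method gives
\[
K_N(s,t)\sim\frac{\sqrt{2\pi}}{N\sqrt{1+\beta q}}\,N^{3N^2/4}e^{N^2(\cF+\Phi)}.
\]
Combining these with \eqref{local},
\begin{equation}
\boxed{f_N(s)\sim\frac{Nq^2}{\sqrt{\pi\omega}}\;e^{\Theta_N-N^2\Phi(s)}.}
\end{equation}
With \eqref{explicit} this is \eqref{densI}, and with \eqref{caseii} it is
\eqref{main}. \qed

\appendix

\section{Local limit theorem}\label{applocal}

We show that the Fisher information of $\Upsilon=N(S-s)$ is bounded for large
$N$. The square root of its density is then uniformly H\"older continuous with
exponent $1/2$. So weak convergence implies \eqref{local}, and $f_N$ is
continuous. The argument is the usual integration by parts of Malliavin calculus.

Put $\alpha_i=z_i/\sqrt N$, $\eta_i=\alpha_i/(1+\alpha_i)$ and
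$\cD=\sum_i\eta_i\,\partial/\partial\alpha_i$. The flow of $\cD$ is complete on
$(0,\infty)^N$. Hence $\langle\cD F\rangle_N=-\langle F\Xi\rangle_N$ whenever
$F$, $\cD F$ and $F\Xi$ are integrable, where
\[
\Xi=\sum_i\Big[\frac1{(1+\alpha_i)^2}-\frac1{2(1+\alpha_i)}
+N\eta_i(\beta-\alpha_i)\Big]
+\sum_{i<j}\Big[\frac2{(1+\alpha_i)(1+\alpha_j)}
-\frac{\eta_i+\eta_j}{\alpha_i+\alpha_j}\Big].
\]
Each of the functions $F=\alpha_i,\ \eta_i,\ \alpha_i-\alpha_j$ satisfies
$|\cD F|\leq|F|$, and $\cD(\eta_i\alpha_i)$ is bounded. So $|\cD\Xi|\leq CN^2$.
Taking $F=\Xi$ and then $F=\Xi^3$ gives $\langle\Xi^4\rangle_N\leq CN^4$.

A direct computation gives
\[
\cD S=-\frac V{p_1^3},\qquad
V=\frac1{N^2}\sum_{i,j}\eta_i\eta_j(\alpha_i-\alpha_j)^2 .
\]
The function $\Omega=p_1^3/V$ satisfies $|\cD\Omega|\leq7\Omega$. We claim that
$\langle\Omega^4\rangle_N\leq C$. All moments of $p_1$ are bounded, by
\eqref{mgf}, so we only need negative moments of $V$.

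Suppose that $V\leq\varepsilon\leq1$. If fewer than $N/2$ of the $\alpha_i$ are
at most $\varepsilon^{1/4}$, then at least $N/2$ indices have
$\eta_i\geq\varepsilon^{1/4}/2$. The sum of $(\alpha_i-\alpha_j)^2$ over pairs of
these indices is at most $4N^2\varepsilon^{1/2}$. So in every case at least $N/4$
of the $\alpha_i$ lie in an interval of length $12\varepsilon^{1/4}$. We bound
$(\alpha_i-\alpha_j)^2/(\alpha_i+\alpha_j)$ by $12\varepsilon^{1/4}$ for pairs in
this interval, and by $(1+\alpha_i)(1+\alpha_j)$ for the other pairs. Since
$Z_N=N^{N^2/4}e^{O(N^2)}$, the event $V\leq\varepsilon$ has probability at most
\[
e^{CN^2}\varepsilon^{cN^2}
\Big(\int_0^\infty(1+\alpha)^Ne^{N(\beta\alpha-\alpha^2/2)}
\frac{\dd\alpha}{\sqrt\alpha}\Big)^N\leq(C'\varepsilon^c)^{N^2}.
\]
This proves the claim. For smooth compactly supported $\phi$, take
$F=\Omega\,\phi(\Upsilon)$ to obtain
\[
|\langle\phi'(\Upsilon)\rangle_N|
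=\frac1N\big|\big\langle\phi(\Upsilon)(\Omega\,\Xi+\cD\Omega)\big\rangle_N\big|
\leq C\langle\phi(\Upsilon)^2\rangle_N^{1/2}.
\]
This is the required bound on the Fisher information.

\section{Identification of the tritronqu\'ee solution}

It remains to prove that $y$ is tritronqu\'ee and to find $|\tau|$ at $+\infty$.
Neither fact was used above. We rely on the following results in Kapaev's paper
\cite{Kapaev}. Solutions of Painlev\'e I are labelled by Stokes multipliers
$\mathsf s_k=\mathsf s_{k+5}$. Write $\hat x=e^{-i\pi}x$.
\begin{itemize}
\item If $w$ is a solution, then so is $e^{-8\pi i/5}w(e^{-4\pi i/5}x)$. Its
multiplier $\mathsf s_0$ is the multiplier $\mathsf s_{-1}$ of $w$
\cite[(2.16b)]{Kapaev}.
\item The conditions $\mathsf s_0=\mathsf s_{-1}=0$ determine the tritronqu\'ee
solution $y_0$. It satisfies
$y_0=\sqrt{\hat x/6}-1/(48x^2)+O(|x|^{-9/2})$ in closed subsectors of
$-\pi/5<\arg x<7\pi/5$.
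\item The solutions with $\mathsf s_0=0$ are parametrized by
$\mathsf s_{-1}\in\mathbb C$. For $3\pi/5<\arg x\leq\pi$ they equal
$y_0+\kappa\,\mathsf s_{-1}\mathsf e(x)(1+o(1))$, where $\kappa\neq0$ is a
constant and
$\mathsf e(x)=\hat x^{-1/8}\exp(-\frac15 2^{11/4}3^{1/4}\hat x^{5/4})$
\cite[Theorem 2.2]{Kapaev}.
\end{itemize}

First, any solution $w\sim\sqrt{\hat x/6}$ on the ray $\arg x=\pi$, or on the ray
$\arg x=4\pi/5$, has $\mathsf s_0=0$. To see this, let $w_*$ be a solution with
$\mathsf s_0=0$. The difference $w-w_*$ is polynomially bounded and solves
$d''=6(w+w_*)d$. In the variable $\hat x^{5/4}$ this equation has an exponential
dichotomy on the ray, so $w-w_*$ decays exponentially. The Liouville--Green
approximation then gives $w-w_*=(a+o(1))\mathsf e(x)$, where $a=0$ only if
$w=w_*$. By the third fact, $w_*$ can be chosen so that $a=0$.

By \eqref{ybc}, this applies to $\overline{y(\bar x)}$ on the first ray, and to
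its rotation on the second. Hence $\overline{y(\bar x)}$ has
$\mathsf s_0=\mathsf s_{-1}=0$, so it equals $y_0$.

Finally, $y_0$ is meromorphic, with principal part $(x-x_*)^{-2}$ at each pole
$x_*$. So the conjugate of $\tau$ extends from $\mathbb R$ to an entire function
$\tau_0$ with $(\ln\tau_0)''=-y_0$. For large $|x|$ with $0\leq\arg x\leq\pi$,
the function
\[
\ln\tau_0(x)+\frac{4\hat x^{5/2}}{15\sqrt6}+\frac{\ln\hat x}{48}
\]
has second derivative $O(|x|^{-9/2})$. It tends to $0$ on the negative axis, and
therefore also on the positive axis. There $\hat x^{5/2}$ is purely imaginary, so
$|\tau(x)|^2\sim x^{-1/24}$. This completes the proof of Theorem~\ref{thy}.

\begin{thebibliography}{99}

\bibitem{BGS} M.~Bertola, M.~Gekhtman, J.~Szmigielski, \emph{Cauchy biorthogonal
polynomials}, J. Approx. Theory 162 (2010).

\bibitem{BIZ} D.~Bessis, C.~Itzykson, J.-B.~Zuber, \emph{Quantum field theory
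techniques in graphical enumeration}, Adv. Appl. Math. 1 (1980).

\bibitem{BN} G.~Borot, C.~Nadal, \emph{Purity distribution for generalized random
Bures mixed states}, J. Phys. A 45 (2012), arXiv:1110.3838.

\bibitem{CHHL} X.-K.~Chang, Y.~He, X.-B.~Hu, S.-H.~Li,
\emph{Partial-skew-orthogonal polynomials and related integrable lattices with
Pfaffian tau-functions}, Commun. Math. Phys. 364 (2018).

\bibitem{CK} T.~Claeys, A.~B.~J.~Kuijlaars, \emph{Universality in unitary random
matrix ensembles when the soft edge meets the hard edge}, arXiv:math-ph/0701003.

\bibitem{CHT} O.~Costin, M.~Huang, S.~Tanveer, \emph{Proof of the Dubrovin
conjecture and analysis of the tritronqu\'ee solutions of $P_I$}, Duke Math. J.
163 (2014).

\bibitem{DJM} S.~Dalley, C.~V.~Johnson, T.~R.~Morris, \emph{Non-perturbative
two-dimensional quantum gravity}, Nucl. Phys. B 368 (1992).

\bibitem{David} F.~David, \emph{Phases of the large $N$ matrix model and
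non-perturbative effects in 2d gravity}, Nucl. Phys. B 348 (1991).

\bibitem{DGZ} P.~Di Francesco, P.~Ginsparg, J.~Zinn-Justin, \emph{2D gravity and
random matrices}, Phys. Rep. 254 (1995).

\bibitem{DK} M.~Duits, A.~B.~J.~Kuijlaars, \emph{Painlev\'e I asymptotics for
orthogonal polynomials with respect to a varying quartic weight}, Nonlinearity 19
(2006), arXiv:math/0605201.

\bibitem{FIK} A.~S.~Fokas, A.~R.~Its, A.~V.~Kitaev, \emph{The isomonodromy
approach to matrix models in 2D quantum gravity}, Commun. Math. Phys. 147 (1992).

\bibitem{FK} P.~J.~Forrester, M.~Kieburg, \emph{Relating the Bures measure to the
Cauchy two-matrix model}, Commun. Math. Phys. 342 (2016), arXiv:1410.6883.

\bibitem{Hall} M.~J.~W.~Hall, \emph{Random quantum correlations and density
operator distributions}, Phys. Lett. A 242 (1998).

\bibitem{JMS} C.~Johnson, T.~Morris, B.~Spence, \emph{Stable non-perturbative
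minimal models coupled to 2D quantum gravity}, arXiv:hep-th/9203022.

\bibitem{Kapaev} A.~A.~Kapaev, \emph{Quasi-linear Stokes phenomenon for the
Painlev\'e first equation}, J. Phys. A 37 (2004), arXiv:nlin/0404026.

\bibitem{Kostov} I.~K.~Kostov, \emph{$O(n)$ vector model on a planar random
lattice: spectrum of anomalous dimensions}, Mod. Phys. Lett. A 4 (1989).

\bibitem{LL} J.-M.~Lasry, P.-L.~Lions, \emph{Mean field games}, Jpn. J. Math. 2
(2007).

\bibitem{LQ} J.~S.~Lew, D.~A.~Quarles, \emph{Nonnegative solutions of a nonlinear
recurrence}, J. Approx. Theory 38 (1983).

\bibitem{LW} S.-H.~Li, L.~Wei, \emph{Moments of quantum purity and biorthogonal
polynomial recurrence}, arXiv:2107.04637.

\bibitem{NMV} C.~Nadal, S.~N.~Majumdar, M.~Vergassola, \emph{Statistical
distribution of quantum entanglement for a random bipartite state}, J. Stat.
Phys. 142 (2011).

\bibitem{OSZ} V.~Al.~Osipov, H.-J.~Sommers, K.~\.Zyczkowski, \emph{Random Bures
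mixed states and the distribution of their purity}, J. Phys. A 43 (2010),
arXiv:0909.5094.

\bibitem{SZ} H.-J.~Sommers, K.~\.Zyczkowski, \emph{Bures volume of the set of
mixed quantum states}, J. Phys. A 36 (2003), arXiv:quant-ph/0304041.

\end{thebibliography}

\end{document}
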